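# A Composite Step Block Bi-Conjugate Gradient Algorithm and Its Floating Point Convergence for Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite step of Bank and Chan carries the Bi-Conjugate Gradient (BCG) method past a singular pivot by omitting one iterate. For block BCG this device fails: every iterate before the last can be undefined, even for a symmetric matrix with condition number below 2. We show that two consecutive blocks are still enough if a step may take part of a block. In exact arithmetic, and barring Lanczos breakdown, the resulting algorithm has a Petrov–Galerkin iterate at every step. Its residual obeys a best approximation bound in which neither the condition number $\kappa$, the pivots, nor the block size appears.

For symmetric, possibly indefinite matrices we then prove convergence in floating point arithmetic, provided $n^{3/2}\epsilon\kappa$ is small. Here $n$ is the number of steps and $\epsilon$ is the rounding error level of one step. The backward error falls to $O(n^{3/2}\epsilon)$. For a starting block that sees the smallest eigenvectors, the faster rate of a block method persists down to a level proportional to $n^{3/2}\epsilon\kappa$. The main tool is a theorem that block Lanczos with only local orthogonality is an exact process for a matrix within $O(n\epsilon\|A\|)$ of $I\otimes A$. This order is optimal under the hypotheses of that theorem.

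**Key Words.** Biconjugate gradients, block Lanczos process, symmetric indefinite systems, rounding errors.

**AMS subject classification.** 65F10, 65G50

## 1. Introduction

The block conjugate gradient and bi-conjugate gradient methods of O'Leary [12] solve $AX=B$ for $p$ right hand sides at once, using short recurrences. In the positive definite case they have a further attraction: in exact arithmetic, the smallest few eigenvalues no longer govern the rate of convergence.

Outside that case the iterates need not exist. As in the single vector method, the Lanczos process may fail to produce its next pair of blocks (a *Lanczos breakdown*), or the projected matrix may be singular (a *pivot breakdown*). For $p=1$, Bank and Chan [2] observed that pivot breakdowns are isolated. Their Composite Step BCG (CSBCG) algorithm omits any iterate at which the residual norm has a local peak. It needs no tolerance and no step longer than two.

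Their work suggests three questions. Is the sufficiency of two steps special to tridiagonal matrices? How good are the iterates that remain? Does the convergence survive rounding errors? On the second question, their companion paper [1] proves a best approximation result, but its constant contains an inf-sup constant of the Krylov spaces, which is assumed to be bounded below.

In this paper we introduce a composite step which splits a block, taking some of its directions now and the others one step later. For $p=1$ it selects the iterates of [2], apart from ties. Let $b$ be a column of $B$, let $x=A^{-1}b$, and let $K_n$ be the span of the first $n$ Lanczos blocks. Our results are the following.

1. *Exact arithmetic.* If the Lanczos process does not break down, every step yields a Petrov–Galerkin iterate $x_n$ on a space between $K_{n-1}$ and $K_n$, and
$$\|b-Ax_n\|\le 2\sqrt2\,\omega_n^2\,\|A\|\operatorname{dist}(x,K_{n-1}).$$
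The number $\omega_n$ measures only how close the last two Lanczos blocks are to breakdown. For symmetric $A$ the factor $2\sqrt2\,\omega_n^2$ becomes $\sqrt2$ (Theorem 4.3).

2. *The perturbed Lanczos process.* For symmetric $A$, the output of $n$ block Lanczos steps with local errors of size $\delta$ is the exact output for a symmetric matrix within $26n\delta$ of $I\otimes A$ (Theorem 6.1). The order $n\delta$ cannot be improved.

3. *Floating point arithmetic.* Let $A$ be symmetric and $n^{3/2}\epsilon\kappa$ small. The computed iterates satisfy a best approximation bound in the Krylov space of the enlarged matrix, up to a relative term $O(n^{3/2}\epsilon\kappa)$. They reach backward error $O(n^{3/2}\epsilon)$ after $O(\kappa\log\epsilon^{-1})$ steps, or $O(\sqrt\kappa\log\epsilon^{-1})$ steps if $A$ is definite. For a suitable starting block, the rate is independent of the $p$ eigenvalues nearest zero until a level proportional to $n^{3/2}\epsilon\kappa$ is reached (Theorem 6.5 and Corollary 6.6).

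Several earlier results bear on the first item. For $p=1$, Denisov and Simon [5] showed that two consecutive sections of a Jacobi matrix cannot both have an eigenvalue very near a point of a spectral gap. Chen and Meurant [3] showed that the best of the first $n$ orthogonal Galerkin residuals is within a factor $\sqrt{n+1}$ of the minimal residual. Theorem 2.1 shows that neither statement holds for whole blocks. Our implementation uses the orthogonal factorization of Paige and Saunders [15] and, as Dubrulle [6] does, Householder QR in place of rank decisions. The selection rule is related to the permuted Lagrangian graph bases of Mehrmann and Poloni [10].

The idea of explaining a perturbed Lanczos process by a larger matrix is Greenbaum's [8]. Her theorem is for $p=1$, and places the new eigenvalues in intervals whose radius is proportional to $\epsilon^{1/4}$. Paige [13, 14] obtained perturbations linear in $\epsilon$ for an augmented matrix that contains the computed tridiagonal matrix itself, and applied this to the solution of equations. Our construction was suggested by his use of a product of elementary orthogonal transformations, one for each Lanczos vector. Bounds based on polynomial approximation over the convex hull of the spectrum, as in [11], do not apply to $A^{-1}$ when $A$ is indefinite.

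For blocks, Šimonová and Tichý [17] extended Greenbaum's construction under sufficient conditions whose general validity they left open. Sinha [18] gives block versions of Paige's identities, a Lanczos model with variable block size, and precision bounds for positive definite CG. We know of no earlier floating point convergence rate for a short recurrence block method on indefinite systems.

Section 2 shows why whole blocks cannot simply be skipped. The new step is derived in Section 3 and analyzed in Section 4. Section 5 gives the recurrences, and Section 6 the rounding error analysis.

We do not cure Lanczos breakdowns. The floating point theory covers symmetric matrices and the implementation of Section 5, not the coupled recurrences of [2]. In exact arithmetic a minimal residual method has residuals at least as small as ours, but the usual MINRES recurrences can lose accuracy in proportion to $\kappa^2$ [19]. We report no numerical experiments.

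## 2. Breakdowns of the Block BCG Algorithm

Let $A$ be a real nonsingular $N\times N$ matrix and $B$ an $N\times p$ matrix. The initial guess is zero. Norms are Euclidean or spectral, and $\kappa=\|A\|\|A^{-1}\|$.

The block Lanczos process produces $N\times p$ matrices $V_j,\tilde V_j$ with
$$B=V_1\rho,\qquad V_j^TV_j=I,\qquad \tilde V_i^TV_j=\delta_{ij}I,$$
and $p\times p$ matrices $\alpha_j,\beta_j,\gamma_j$ such that
$$
\begin{aligned}
AV_j&=V_{j-1}\gamma_{j-1}+V_j\alpha_j+V_{j+1}\beta_j,\\
\tilde V_j^TA&=\beta_{j-1}\tilde V_{j-1}^T+\alpha_j\tilde V_j^T+\gamma_j\tilde V_{j+1}^T .
\end{aligned}\tag{1}
$$
Terms with index 0 vanish. *When discussing step $n$ in exact arithmetic, we assume that these blocks exist up to index $n+1$.* By the *symmetric case* we mean $A=A^T$, $\tilde V_j=V_j$ and $\gamma_j=\beta_j^T$.

Put $\mathbf V_n=[V_1,\dots,V_n]$ and $K_n=\operatorname{Range}(\mathbf V_n)$, and define $\tilde{\mathbf V}_n,\tilde K_n$ likewise. The space $K_n$ contains the block Krylov space
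$$K_n(A,V_1)=\operatorname{Range}[V_1,AV_1,\dots,A^{n-1}V_1].$$

Let $T_n$ be the block tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_n$, subdiagonal $\beta_j$ and superdiagonal $\gamma_j$. Let $\underline T_n$ be $T_n$ with the block row $[0,\dots,0,\beta_n]$ appended, and let $H_n$ be $T_n$ with its last block row removed. Then
$$A\mathbf V_n=\mathbf V_{n+1}\underline T_n,\qquad \tilde{\mathbf V}_{n-1}^TA=H_n\tilde{\mathbf V}_n^T .$$
Hence $\underline T_n$ has full column rank and $H_n$ has full row rank.

We write $e_1\rho$ for the block vector whose first block is $\rho$ and whose other blocks vanish. The $n$th block BCG iterate is $\mathbf V_nY$, where $T_nY=e_1\rho$. For $p=1$, two consecutive matrices $T_n$ cannot both be singular [2]. For $p=2$ there is no such restriction.

**THEOREM 2.1.** *For every even $m\ge4$ there is a symmetric system of order $2m$, with $p=2$ and $\kappa<2$, for which $\beta_1,\dots,\beta_{m-1}$ are nonsingular but the $n$th block BCG iterate does not exist for any $1\le n<m$.*

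*Proof.* We use two symmetric tridiagonal matrices of order $m$. The matrix $T'$ has zero diagonal and off-diagonal $4,1,4,\dots,1,4$. The matrix $T''$ has diagonal $4,\frac14,0,\dots,0,4$ and off-diagonal $1,4,1,\dots,4,1$. Let $A=T'\oplus T''$, and let the columns of $B$ be the first coordinate vectors of the two summands.

The entries equal to 4 form four times an orthogonal matrix, and the remaining entries form a matrix of norm at most $5/4$. Thus $\kappa\le 21/11$.

Up to a permutation, $T_n=T'_n\oplus T''_n$. The three term recurrence for determinants gives $\det T'_n=0$ for odd $n$, and $\det T''_n=0$ for even $n<m$. A null vector of an unreduced tridiagonal matrix has a nonzero first entry, so $T_nY=e_1\rho$ is inconsistent. □

## 3. The Composite Step Block BCG Algorithm

The columns of $B$ share all the matrices constructed below. We may therefore describe the step for one column $b$, and let $\rho$ denote the corresponding column.

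We begin by imposing only the Galerkin conditions that can always be met. Let $\mathcal Y_n$ be the set of $y\in R^{np}$ for which the first $n-1$ blocks of $T_ny-e_1\rho$ vanish. Write $g(y)$ for the last block of this vector and $y_n$ for the last block of $y$. For $y\in\mathcal Y_n$,
$$b-A\mathbf V_ny=-V_ng(y)-V_{n+1}\beta_ny_n.\tag{2}$$
The residual is therefore controlled by the vector
$$\partial y=\begin{bmatrix}\tau_ny_n\\ g(y)\end{bmatrix}\in R^{2p},\qquad \tau_n=\|\beta_n\|.$$

There remain $p$ free parameters. Requiring $y_n=0$ would give BCG iterate $n-1$, and requiring $g(y)=0$ would give iterate $n$. We shall take some conditions from each of these two sets.

Write $\mathcal Y_n=\{L_n+Z_n\zeta:\zeta\in R^p\}$, where $Z_n$ is an orthonormal basis of the null space of $H_n$. Let $\ell_n,s_n,d_n$ be the last blocks of $L_n,Z_n,T_nZ_n$, and put $g_n=g(L_n)$. Then
$$\partial(L_n+Z_n\zeta)=a_n+J_n\zeta,\qquad
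a_n=\begin{bmatrix}\tau_n\ell_n\\ g_n\end{bmatrix},\qquad
J_n=\begin{bmatrix}\tau_ns_n\\ d_n\end{bmatrix}.$$
If $J_n\zeta=0$ then $\underline T_nZ_n\zeta=0$, so $J_n$ has rank $p$.

The *composite step* consists of the following operations.

1. Compute a thin QR factorization $J_n=QR_J$, and split $Q$ into its upper and lower halves $Q_1,Q_2$.
2. Find an orthogonal $W$ that diagonalizes $Q_1^TQ_1$, and put $G=QW$.
3. In each column of $G$, keep the half with the larger norm and replace the other half by zero. In a tie keep the lower half. Call the result $\Psi$.
4. With $\Gamma$ the diagonal part of $\Psi^T\Psi$, set
$$\zeta=-R_J^{-1}W\Gamma^{-1}\Psi^Ta_n,\qquad y=L_n+Z_n\zeta,\qquad x_n=\mathbf V_ny.\tag{3}$$

No tolerance is involved.

## 4. Some Properties of the Composite Step

All our estimates for the step come from the following lemma.

**LEMMA 4.1.** *The vector $y$ in (3) is the unique element of $\mathcal Y_n$ with $\Psi^T\partial y=0$. It satisfies $\|\partial y\|\le\sqrt2\,\|\partial y'\|$ for every $y'\in\mathcal Y_n$.*

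*Proof.* Let $G_1,G_2$ be the halves of $G$. Both $G_1^TG_1$ and $G_2^TG_2=I-G_1^TG_1$ are diagonal. The halves of $\Psi$ are $G_1\Lambda$ and $G_2(I-\Lambda)$, where $\Lambda$ is diagonal with entries 0 and 1. Consequently
$$\Psi^TG=\Psi^T\Psi=\Gamma\ge\tfrac12I .$$
It follows that $\Psi^TJ_n=\Gamma W^TR_J$ is nonsingular, which proves the first statement.

Put $\Pi=I-G\Gamma^{-1}\Psi^T$. This is a projector with $\Pi J_n=0$. Hence $\partial y=\Pi a_n=\Pi\,\partial y'$ for every $y'\in\mathcal Y_n$. A projector other than $0$ and $I$ has the same norm as its complement [20]. Therefore $\|\Pi\|=\|\Gamma^{-1}\Psi^T\|=\|\Gamma^{-1/2}\|\le\sqrt2$. □

We next identify the iterates.

**THEOREM 4.2.** *Assume exact arithmetic and no Lanczos breakdown.*

1. *There are spaces $K_{n-1}\subseteq\mathcal S_n\subseteq K_n$ and $\tilde K_{n-1}\subseteq\tilde{\mathcal S}_n\subseteq\tilde K_n$, of equal dimension and common to all columns of $B$, such that $x_n$ is the unique element of $\mathcal S_n$ with $b-Ax_n\perp\tilde{\mathcal S}_n$.*
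2. *In the symmetric case $\tilde{\mathcal S}_n=\mathcal S_n$.*
3. *If $p=1$ and $\beta_n\ne0$, then $x_n$ is whichever of the BCG iterates $n-1$ and $n$ has the smaller residual. Here an undefined iterate counts as having infinite residual.*

*Proof.* 1. Let $\mathcal U$ and $\mathcal L$ be the spans of the upper and lower halves kept in $\Psi$. Their dimensions add up to $p$, and $\mathcal U=\{0\}$ if $\tau_n=0$. The equation $\Psi^T\partial y=0$ says that $y_n\perp\mathcal U$ and $g(y)\perp\mathcal L$. By (2) and Lemma 4.1, we may take
$$\mathcal S_n=K_{n-1}+V_n\mathcal U^\perp,\qquad \tilde{\mathcal S}_n=\tilde K_{n-1}+\tilde V_n\mathcal L .$$

2. The matrix $s_n^Td_n=Z_n^TT_nZ_n$ is symmetric, and hence so is $G_1^TG_2$. Thus $G_1+\mathrm iG_2$ is unitary, which implies $G_1G_1^T+G_2G_2^T=I$. The kept upper halves are eigenvectors of $G_1G_1^T$ with eigenvalues greater than $\frac12$. The kept lower halves are eigenvectors of $G_2G_2^T$ with eigenvalues at least $\frac12$, and so of $G_1G_1^T$ with eigenvalues at most $\frac12$. Hence $\mathcal L\perp\mathcal U$, and counting dimensions gives $\mathcal L=\mathcal U^\perp$.

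3. The two BCG iterates correspond to the points where the line $a_n+J_n\zeta$ meets the coordinate axes. By (2), the residual norms of iterates $n-1$ and $n$ are $|\det[a_n,J_n]|/|\tau_ns_n|$ and $|\det[a_n,J_n]|/|d_n|$. The rule selects the larger denominator. □

Thus each direction of $V_n$ enters the trial space at step $n$ or at step $n+1$. For $p=1$, and apart from ties, the BCG iterates that are never selected are exactly the local peaks of the residual norm. This is the test of [2].

We can now bound the residual without an inf-sup hypothesis. Put
$$\omega_n=\max\{\|\tilde V_n\|,\|\tilde V_{n+1}\|\}.$$
The number $1/\|\tilde V_j\|$ is the cosine of the largest principal angle between the ranges of $V_j$ and $\tilde V_j$.

**THEOREM 4.3.** *Assume exact arithmetic and no Lanczos breakdown, and let $x=A^{-1}b$. Then*
$$\|b-Ax_n\|\le2\sqrt2\,\omega_n^2\,\|A\|\operatorname{dist}(x,K_{n-1}).$$
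*In the symmetric case $\tau_n\le\|A\|$ and*
$$\|b-Ax_n\|\le\sqrt2\,\tau_n\operatorname{dist}(x,K_{n-1}).\tag{4}$$

*Proof.* Let $c_j=\tilde V_j^Tx$. Multiplying the second recurrence in (1) by $x$ shows that $c=(c_1,\dots,c_n)$ belongs to $\mathcal Y_n$ and that $g(c)=-\gamma_nc_{n+1}$. By Lemma 4.1,
$$\|\partial y\|^2\le2\left(\tau_n^2\|c_n\|^2+\|\gamma_n\|^2\|c_{n+1}\|^2\right).$$

In the symmetric case, (2) gives $\|b-Ax_n\|\le\|\partial y\|$. Also $\|\gamma_n\|=\tau_n\le\|A\|$ and $\|c_n\|^2+\|c_{n+1}\|^2\le\operatorname{dist}(x,K_{n-1})^2$. This proves (4).

In general, (2) gives $\|b-Ax_n\|\le\sqrt2\|\partial y\|$. The matrices $\beta_n=\tilde V_{n+1}^TAV_n$ and $\gamma_n=\tilde V_n^TAV_{n+1}$ have norms at most $\omega_n\|A\|$. Since $\tilde V_n^T$ and $\tilde V_{n+1}^T$ annihilate $K_{n-1}$, both $\|c_n\|$ and $\|c_{n+1}\|$ are at most $\omega_n\operatorname{dist}(x,K_{n-1})$. The first bound follows. □

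Equality holds in (4) for $n=p=1$, $A=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ and $b=(1,0)^T$. The theorem also locates the source of any remaining large spike. A residual far above $\|A\|\operatorname{dist}(x,K_{n-1})$ requires a near breakdown of the Lanczos process in one of the last two blocks.

## 5. Implementation Issues

It is not necessary to store $\mathbf V_n$, $L_n$ or $Z_n$. We keep only $x_n^L=\mathbf V_nL_n$, $P_n=\mathbf V_nZ_n$ and a few small matrices.

A vector $(L_n+Z_n\zeta,\;y_{n+1})$ belongs to $\mathcal Y_{n+1}$ exactly when
$$g_n+d_n\zeta+\gamma_ny_{n+1}=0.$$
Since $H_{n+1}$ has full row rank, so does $[d_n,\gamma_n]$. Choose an orthogonal $\Omega$, with $p\times p$ blocks $\Omega_{ij}$, such that $[d_n,\gamma_n]\Omega=[R,0]$ with $R$ triangular. Solve $Rw_n=-g_n$. We may then take
$$
L_{n+1}=\begin{bmatrix}L_n+Z_n\Omega_{11}w_n\\ \Omega_{21}w_n\end{bmatrix},\qquad
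Z_{n+1}=\begin{bmatrix}Z_n\Omega_{12}\\ \Omega_{22}\end{bmatrix},\tag{5}
$$
starting from $L_1=0$ and $Z_1=I$.

Here and below, block vectors are padded with zeros as needed. By induction, the increments $L_{i+1}-L_i$ with $i<n$ are orthogonal to each other and to $Z_n$, and $\|L_{i+1}-L_i\|=\|w_i\|$.

We list the algorithm for symmetric $A$ and $N\ge2p$. For nonsymmetric $A$, part (a) is replaced by a step of (1), and $\beta_{n-1}^T$ in part (b) by $\gamma_{n-1}$. All QR factorizations use Householder transformations.

**Algorithm Block CSBCG (symmetric form).**

Factor $B=V_1\rho$. For $n=1,2,\dots$ perform (a), (b) and (c).

**(a)** Compute
$$
\begin{aligned}
&U=AV_n-V_{n-1}\beta_{n-1}^T;\\
&\alpha_n=\text{the symmetric part of }V_n^TU;\qquad U\leftarrow U-V_n\alpha_n;\\
&[V_n,U]=[V',V_{n+1}]\begin{bmatrix}R_{11}&R_{12}\\0&\beta_n\end{bmatrix}\quad\text{(thin QR; keep only }V_{n+1},\beta_n).
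\end{aligned}
$$

**(b)** If $n=1$, set $x_1^L=0$, $P_1=V_1$, $\ell_1=0$, $s_1=I$, $g_1=-\rho$, $d_1=\alpha_1$. Otherwise compute
$$
\begin{aligned}
&[d_{n-1},\beta_{n-1}^T]\,\Omega=[R,0];\qquad Rw_{n-1}=-g_{n-1};\\
&\xi=\Omega_{11}w_{n-1};\qquad \ell_n=\Omega_{21}w_{n-1};\qquad s_n=\Omega_{22};\\
&x_n^L=x_{n-1}^L+P_{n-1}\xi+V_n\ell_n;\qquad P_n=P_{n-1}\Omega_{12}+V_ns_n;\\
&g_n=h_{n-1}+\beta_{n-1}s_{n-1}\xi+\alpha_n\ell_n;\qquad d_n=\beta_{n-1}s_{n-1}\Omega_{12}+\alpha_ns_n .
\end{aligned}
$$

**(c)** Set $h_n=\beta_n\ell_n$, compute $\zeta$ from (3), and output $x_n=x_n^L+P_n\zeta$.

For all $p$ right hand sides together, a step costs one product of $A$ with a block and $O(Np^2)$ further operations. The storage is $O(Np)$. The algorithm never inverts $\beta_n$, and the analysis below allows $\beta_n$ to be singular. No deflation test is needed.

## 6. Rounding Errors in the Symmetric Case

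In floating point arithmetic the blocks $V_j$ lose their mutual orthogonality, so the proof of Theorem 4.3 no longer applies. We first restore orthogonality in a larger space.

**THEOREM 6.1.** *Let $A$ and $\alpha_1,\dots,\alpha_n$ be symmetric, and let each of $V_1,\dots,V_{n+1}$ have orthonormal columns. Suppose that, for $1\le j\le n$,*
$$
\begin{gathered}
AV_j=V_{j-1}\beta_{j-1}^T+V_j\alpha_j+V_{j+1}\beta_j+F_j,\\
\|F_j\|\le\delta,\qquad \|\beta_j\|\,\|V_j^TV_{j+1}\|\le\delta .
\end{gathered}\tag{6}
$$
*Then there are a symmetric matrix $A'$ of order $(n+1)N$ and a matrix $\hat{\mathbf V}_{n+1}=[\hat V_1,\dots,\hat V_{n+1}]$ with orthonormal columns such that $\hat V_1$ is $V_1$ padded with zeros and*
$$A'\hat{\mathbf V}_n=\hat{\mathbf V}_{n+1}\underline T_n,\qquad \|A'-I_{n+1}\otimes A\|\le26\,n\delta .\tag{7}$$

*Proof.* Identify $R^{(n+1)N}$ with the polynomials in $z$ of degree at most $n$ that have coefficients in $R^N$. The inner product becomes the mean over $|z|=1$ of the pointwise inner product, and $I\otimes A$ becomes multiplication by $A$.

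*The basis.* Put $\theta=z-1$ and
$$M_j=I+\theta V_jV_j^T,\qquad \Theta_j=M_1M_2\cdots M_j,\qquad \hat V_j=\Theta_{j-1}V_j,$$
with $\Theta_0=I$. The $\Theta_j$ are Blaschke–Potapov products [16], and they are unitary for $|z|=1$. Thus $\hat V_j^*\hat V_j=I$. For $i<j$,
$$\hat V_i^*\hat V_j=V_i^TM_iM_{i+1}\cdots M_{j-1}V_j=z\,V_i^TM_{i+1}\cdots M_{j-1}V_j .$$
This polynomial has no constant term, so its mean is zero. Hence $\hat{\mathbf V}_{n+1}$ has orthonormal columns.

*One factor at a time.* Let $|z|=1$. Put $\nu_j=V_j^TV_{j+1}$, $C_j=V_{j+1}\beta_jV_j^T$, $C_0=0$, and
$$A_j=A+\theta C_{j-1}+\bar\theta C_{j-1}^T .$$
From (6),
$$A_jV_j=\bar zV_{j-1}\beta_{j-1}^T+V_j\alpha_j+V_{j+1}\beta_j+F_j+\theta V_j\beta_{j-1}\nu_{j-1}.\tag{8}$$
Let $S_j=(I-V_jV_j^T)A_jV_jV_j^T$. By (8) and (6),
$$\|S_j-\bar zC_{j-1}^T-C_j\|\le\|F_j\|+\|\beta_{j-1}\nu_{j-1}\|+\|\nu_j\beta_j\|\le3\delta .$$
The factor $M_j$ multiplies the range of $V_j$ by $z$ and fixes its orthogonal complement. Since $A_j$ is Hermitian, this gives
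$$M_j^*A_jM_j=A_j+\theta S_j+\bar\theta S_j^* .$$
Because $\theta\bar z=-\bar\theta$, the terms containing $C_{j-1}$ cancel. Using $|\theta|\le2$, we obtain
$$\|M_j^*A_jM_j-A_{j+1}\|\le12\delta .$$
Put $\Delta_j=\Theta_j(M_j^*A_jM_j-A_{j+1})\Theta_j^*$. Then $\|\Delta_j\|\le12\delta$ on the unit circle, and telescoping from $A_1=A$ gives
$$A=\Theta_{j-1}A_j\Theta_{j-1}^*+\sum_{i<j}\Delta_i .\tag{9}$$

*The lifted recurrence.* In (8), write $V_{j+1}\beta_j=M_jV_{j+1}\beta_j-\theta V_j\nu_j\beta_j$. Multiply by $\Theta_{j-1}$, note that $\bar z\Theta_{j-1}V_{j-1}=\hat V_{j-1}$, and use (9). The result is
$$A\hat V_j=\hat V_{j-1}\beta_{j-1}^T+\hat V_j\alpha_j+\hat V_{j+1}\beta_j+F'_j+\sum_{i<j}\Delta_i\hat V_j,$$
where $\|F'_j\|\le5\delta$ on the unit circle.

Let $\hat F=(I\otimes A)\hat{\mathbf V}_n-\hat{\mathbf V}_{n+1}\underline T_n$, a real matrix. For every $y\in R^{np}$,
$$\hat Fy=\sum_{j\le n}F'_jy_j+\sum_{i<n}\Delta_i\Big(\sum_{i<j\le n}\hat V_jy_j\Big).$$
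By orthonormality, each inner sum has norm at most $\|y\|$. Therefore
$$\|\hat F\|\le5\sqrt n\,\delta+12(n-1)\delta\le13n\delta .$$

Finally, $\hat{\mathbf V}_n^T\hat F=\hat{\mathbf V}_n^T(I\otimes A)\hat{\mathbf V}_n-T_n$ is symmetric. Hence
$$A'=I\otimes A-\hat F\hat{\mathbf V}_n^T-\hat{\mathbf V}_n\hat F^T(I-\hat{\mathbf V}_n\hat{\mathbf V}_n^T)$$
is symmetric, and it satisfies (7). □

We now specify the arithmetic. We assume that the basic operations obey their standard error bounds with a common constant $\epsilon$.

* Matrix sums and products, including products with $A$, have errors at most $\epsilon$ times the sum or the product of the norms of their arguments. This also holds column by column.
* A Householder factorization is exact for a matrix at relative distance $\epsilon$, both in norm and column by column. The exact orthogonal factor is within $\epsilon$ of the computed one.
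* Each triangular solve has relative backward error at most $\epsilon$.
* The computed eigenvector matrix of a symmetric $p\times p$ matrix $M$ is within $\epsilon$ of an orthogonal matrix that diagonalizes $M$ up to an error $\epsilon\|M\|$. Norms are computed with relative error at most $\epsilon$.

In the absence of overflow and underflow, $\epsilon$ may be taken as the unit roundoff times a polynomial in $N$ and $p$ [7, 9].

Below, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. We fix $n$, put $\eta=n^{3/2}\epsilon$, and assume that
$$\eta\kappa\le c_0,\tag{10}$$
where $c_0$ is a sufficiently small absolute constant. In the lemmas and proofs we scale so that $\|A\|=1$.

The symbols $V_j$ and $\Omega$ now denote the exactly orthonormal matrices that are close to the computed ones. We *define* $L_m$ and $Z_m$ exactly by (5), using these $\Omega$ and the computed $w_i$. All other symbols from the algorithm denote computed quantities. The orthogonality properties stated after (5) remain exact.

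**LEMMA 6.2.** *Under (10), the first $n$ steps satisfy $\|V_j^TV_{j+1}\|\le C\epsilon$, and (6) holds with $\delta=C\epsilon$.*

*Proof.* Suppose that the claims hold before step $j$ and that $\|\beta_{j-1}\|\le2$. The first $U$ in part (a) then satisfies $V_j^TU=V_j^TAV_j+O(\epsilon)$, which is symmetric up to $O(\epsilon)$. Hence the second $U$ satisfies
$$U=AV_j-V_{j-1}\beta_{j-1}^T-V_j\alpha_j+O(\epsilon),\qquad V_j^TU=O(\epsilon),\qquad \|U\|=O(1).$$

The first block column of the QR factorization gives $V_j=V'R_{11}+O(\epsilon)$. Thus $V_j^TV_{j+1}=O(\epsilon)$, with a constant that does not depend on earlier steps, and $R_{11}$ is orthogonal up to $O(\epsilon)$. The second block column gives $R_{11}^TR_{12}=V_j^TU+O(\epsilon)$. Hence $R_{12}=O(\epsilon)$ and $U=V_{j+1}\beta_j+O(\epsilon)$.

This proves (6) at step $j$. Theorem 6.1, applied to the first $j$ steps, now gives $\|\beta_j\|\le1+26j\delta\le2$. This completes the induction. □

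Let $A'$ and $\hat{\mathbf V}_{n+1}$ be given by Theorem 6.1. Let $\hat x$ be $x=A^{-1}b$ padded with zeros, and let $x'=(A')^{-1}\hat V_1\rho$. Since $b=V_1\rho+O(\epsilon)\|b\|$, assumption (10) gives
$$\|A'\|\le1.01,\qquad \|(A')^{-1}\|\le2\kappa,\qquad \|x'-\hat x\|\le Cn\epsilon\kappa\|x\|\le\|x\|.\tag{11}$$
By (7), the smallest singular value of each $\underline T_m=H_{m+1}^T$, $m\le n$, is at least $1/(2\kappa)$.

Let $t_m$ be the block vector with $-g_m$ in position $m$, $-h_m$ in position $m+1$, and zeros elsewhere. It plays the role of a recursively updated residual. Define
$$u_m=(A')^{-1}\hat{\mathbf V}_{n+1}t_m,\qquad \mathcal M_m=\operatorname{Range}(A'\hat{\mathbf V}_{m-1})=\operatorname{Range}(\hat{\mathbf V}_mH_m^T).$$
Then $t_1=e_1\rho$ and $u_1=x'$. Also $u_m\perp\mathcal M_m$, because the first $m-1$ blocks of $t_m$ vanish.

The next lemma shows that errors made after step $l$ are small relative to $u_l$. This is what allows the residual to fall below the level $\epsilon\kappa$.

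**LEMMA 6.3.** *Under (10), no breakdown occurs in the first $n$ steps, and the following hold for $1\le l\le m\le n$.*

1. *We have $\|H_mZ_m\|\le C\sqrt n\,\epsilon$ and $\sigma_{\min}(J_m)\ge1/(4\kappa)$. Every $D\in R^{mp}$ orthogonal to $Z_m$ satisfies $\|D\|\le4\kappa\|H_mD\|$.*
2. *We have $\|L_m-L_l\|\le2\|u_l\|$ and $t_m=t_l-\underline T_n(L_m-L_l)+O(n\epsilon)\|u_l\|$.*
3. *We have $\|u_m\|\le\operatorname{dist}(u_l,\mathcal M_m)+Cn\epsilon\kappa\|u_l\|$.*

*Proof.* Suppose that part (b) of step $m$ has been completed. The computed $s_m$ and $d_m$ involve only the last two matrices $\Omega$. They are therefore within $O(\epsilon)$ of the last blocks of $Z_m$ and $T_mZ_m$.

By (5), $H_{i+1}Z_{i+1}$ consists of $H_iZ_i\Omega_{12}$ and one new block row, which is $d_i\Omega_{12}+\beta_i^T\Omega_{22}+O(\epsilon)=O(\epsilon)$. Since $\|\Omega_{12}\|\le1$, every block row of $H_mZ_m$ is $O(\epsilon)$. This proves the first bound in part 1.

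Up to $O(\epsilon)$, the matrix $\underline T_mZ_m$ consists of $H_mZ_m$, $d_m$ and $\beta_ms_m$. Its smallest singular value is at least $1/(2\kappa)$, and $\|\beta_m\|\le(1+C\epsilon)\tau_m$. The bound for $J_m$ follows, and $R_J$ is nonsingular.

Put $H'=H_m(I-Z_mZ_m^T)$, which is within $C\sqrt n\,\epsilon$ of $H_m$. It has full row rank and smallest singular value at least $1/(4\kappa)$, and its null space is exactly the range of $Z_m$. This proves the last claim of part 1. It also shows that every $D\perp Z_m$ equals $(H')^Tv$ with $\|v\|\le4\kappa\|D\|$. Hence
$$\operatorname{dist}(\hat{\mathbf V}_mD,\mathcal M_m)\le C\sqrt n\,\epsilon\kappa\|D\|.\tag{12}$$

Now replace the first $m-1$ block rows of $H_{m+1}$ by $[H',0]$. The smallest singular value is still at least $1/(4\kappa)$. Any right hand side $(0,v)$ therefore has a solution of norm at most $4\kappa\|v\|$, and this solution has the form $(Z_m\zeta,y_{m+1})$. Thus $\sigma_{\min}[d_m,\beta_m^T]\ge1/(4\kappa)-C\epsilon$, and the next matrix $R$ is nonsingular. By induction there is no breakdown.

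For parts 2 and 3, put $f_i=t_{i+1}-t_i+\underline T_n(L_{i+1}-L_i)$. Its first $i-1$ blocks form $H_iZ_i\Omega_{11}w_i$. Up to $O(\epsilon)\|w_i\|$, its blocks $i$, $i+1$ and $i+2$ are
$$
g_i+Rw_i,\qquad
h_i+\beta_is_i\Omega_{11}w_i+\alpha_{i+1}\Omega_{21}w_i-g_{i+1},\qquad
\beta_{i+1}\Omega_{21}w_i-h_{i+1}.
$$
The remaining blocks vanish. Each of the three expressions is a local rounding error of the algorithm, so
$$\|f_i\|\le C\sqrt n\,\epsilon\,(\|w_i\|+\|h_i\|).$$

Let $D=L_m-L_l$. We have $\sum_{l\le i<m}\|w_i\|\le\sqrt n\|D\|$. Also $\|h_l\|\le\|t_l\|\le2\|u_l\|$, and $\|h_i\|\le C\|w_{i-1}\|$ for $i>l$. Summing over $i$ gives
$$t_m=t_l-\underline T_nD+O(n\epsilon)(\|D\|+\|u_l\|).$$
Multiplying by $(A')^{-1}\hat{\mathbf V}_{n+1}$, we find
$$u_l=u_m+\hat{\mathbf V}_mD+O(n\epsilon\kappa)(\|D\|+\|u_l\|).$$

Here $u_m\perp\mathcal M_m$, and (12) applies because $D\perp Z_m$. Projecting onto $\mathcal M_m$ and using (10) gives $\|D\|\le2\|u_l\|$, which proves part 2. Projecting onto the orthogonal complement of $\mathcal M_m$ proves part 3. □

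Taking $l=1$, we obtain in particular
$$\|L_n\|+\|a_n\|\le C\|x\|,\qquad e_1\rho-\underline T_nL_n=t_n+O(n\epsilon)\|x\|.\tag{13}$$

We also need a floating point version of Lemma 4.1, stated for the true residual.

**LEMMA 6.4.** *Under (10), every $\zeta^*\in R^p$ with $\|\zeta^*\|\le2\|x\|$ satisfies*
$$\|b-Ax_n\|\le(\sqrt2+C\eta\kappa)\,\|a_n+J_n\zeta^*\|+C\eta\|x\|.$$

*Proof.* Let $\zeta$ be the computed vector in (3). Put $v=a_n+J_n\zeta$ and $\mu=\|a_n+J_n\zeta^*\|$.

*The small system.* Let $Q$ and $W$ be the exactly orthonormal matrices close to the computed ones, so that $J_n=QR_J+O(\epsilon)$. Form $G=QW$, and form $\Psi$ from $G$ using the selection actually made. The computation in Lemma 4.1 gives
$$\Psi^TG=\Gamma+O(\epsilon),\qquad \Psi^T\Psi=\Gamma+O(\epsilon),\qquad \Gamma\ge(\tfrac12-C\epsilon)I .$$
The projector $\Pi=I-G(\Psi^TG)^{-1}\Psi^T$ therefore satisfies $\|\Pi\|\le\sqrt2+C\epsilon$ and $\Pi J_n=O(\epsilon)$. The solve with $R_J$ is backward stable, so
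$$v=\Pi a_n+O(\epsilon)(\|a_n\|+\|\zeta\|).$$
With (13), this gives $\|v\|\le(\sqrt2+C\epsilon)\mu+C\epsilon(\|x\|+\|\zeta\|)$. Lemma 6.3 gives $\|\zeta-\zeta^*\|\le4\kappa(\|v\|+\mu)$. Combining the two and using (10), we get
$$\|\zeta\|\le C(\|x\|+\kappa\mu),\qquad \|v\|\le(\sqrt2+C\epsilon\kappa)\mu+C\epsilon\|x\|.\tag{14}$$

*The long vectors.* Let $y=L_n+Z_n\zeta$. By (5), its first $i$ blocks have the form $L_i+Z_i\zeta_i$, where $\zeta_n=\zeta$ and $(\zeta_i,y_{i+1})=\Omega\,(w_i,\zeta_{i+1})$. By orthogonality, $\|L_i\|$, $\|\zeta_i\|$ and $\|w_i\|$ are at most $\|y\|$.

The recurrence for $P_i$ gives $\|P_{i+1}\|^2\le(1+C\epsilon)(\|P_i\|^2+1)$, so $\|P_i\|\le2\sqrt n$. As long as $\|x_i^L\|\le2\sqrt n\|L_i\|$, part (b) of the algorithm gives
$$x_{i+1}^L+P_{i+1}\zeta_{i+1}=x_i^L+P_i\zeta_i+V_{i+1}y_{i+1}+O(\sqrt n\,\epsilon)\|y\|.$$
Summing over $i$ yields
$$x_n=\mathbf V_ny+O(\eta)\|y\|.\tag{15}$$
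The same summation, applied to $L_{i+1}$ in place of $y$, gives $x_{i+1}^L=\mathbf V_{i+1}L_{i+1}+O(\eta)\|L_{i+1}\|$. Since $\|\mathbf V_{i+1}\|\le\sqrt n$, the assumed bound on $x_i^L$ follows by induction.

*The residual.* By Lemma 6.2,
$$b-A\mathbf V_ny=\mathbf V_{n+1}(e_1\rho-\underline T_ny)+O(\sqrt n\,\epsilon)(\|y\|+\|x\|).$$
By (13) and Lemma 6.3, $e_1\rho-\underline T_ny$ is within $O(n\epsilon)(\|x\|+\|\zeta\|)$ of the vector whose only nonzero blocks are $-(g_n+d_n\zeta)$ in position $n$ and $-\beta_n(\ell_n+s_n\zeta)$ in position $n+1$. That vector has norm at most $(1+C\epsilon)\|v\|$.

Now $\|[V_n,V_{n+1}]\|\le1+C\epsilon$ and $\|\mathbf V_{n+1}\|\le\sqrt{n+1}$. Together with (15), this gives
$$\|b-Ax_n\|\le(1+C\epsilon)\|v\|+C\eta(\|x\|+\|\zeta\|).$$
Inserting (14) completes the proof. □

Two choices of $\zeta^*$ now give the main result.

**THEOREM 6.5.** *Let $A$ be symmetric and nonsingular, let $N\ge2p$, and suppose that $\eta=n^{3/2}\epsilon$ satisfies $\eta\kappa\le c_0$. Then the algorithm of Section 5 performs $n$ steps in floating point arithmetic without breakdown. There is a symmetric $A'$ with $\|A'-I\otimes A\|\le Cn\epsilon\|A\|$ such that the following hold for each column $b$ of $B$.*

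1. *With $\hat x$ and $\hat V_1$ denoting $x=A^{-1}b$ and $V_1$ padded with zeros,*
$$\|b-Ax_n\|\le\tfrac32\|A\|\operatorname{dist}\big(\hat x,K_{n-1}(A',\hat V_1)\big)+C\eta\kappa\,\|A\|\|x\|.$$
2. *Suppose that a polynomial $\psi$ of degree $k$ has $\psi(0)=1$ and $|\psi|\le\frac1{10}$ on the spectrum of $A'$, which lies within $Cn\epsilon\|A\|$ of that of $A$. Then*
$$\|b-Ax_n\|\le C\,(2^{-n/k}+\eta)\,\|A\|\|x\|.$$

*Proof.* 1. Let $c_j=\hat V_j^Tx'$ and $c=(c_1,\dots,c_n)$. By (7), the first $n-1$ blocks of $T_nc-e_1\rho$ vanish, and the last is $-\beta_n^Tc_{n+1}$.

Take $\zeta^*=Z_n^Tc$, so that $\|\zeta^*\|\le\|x'\|\le2\|x\|$. The vector $D=c-L_n-Z_n\zeta^*$ is orthogonal to $Z_n$. By (13) and Lemma 6.3, $H_nD=O(n\epsilon)\|x\|$, and hence $\|D\|\le Cn\epsilon\kappa\|x\|$.

The computed $\ell_n$ is within $O(\epsilon)\|x\|$ of the last block of $L_n$, and (13) identifies $g_n$. It follows that
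$$a_n+J_n\zeta^*=\begin{bmatrix}\tau_nc_n\\-\beta_n^Tc_{n+1}\end{bmatrix}+O(n\epsilon\kappa)\|x\|.$$
The displayed vector has norm at most $1.02\operatorname{dist}(x',\operatorname{Range}\hat{\mathbf V}_{n-1})$. By (7), this range contains $K_{n-1}(A',\hat V_1)$. Now apply Lemma 6.4 and (11), noting that $1.02\sqrt2<\frac32$.

2. Let $\phi=1-(1-\psi)^2$. Then $|\phi|\le0.21$ on the spectrum of $A'$, and $\phi(\lambda)=1-\lambda^2\chi(\lambda)$ with $\chi$ of degree $2k-2$. For $l+2k\le n$,
$$\phi(A')u_l=u_l-A'\chi(A')\hat{\mathbf V}_{n+1}t_l .$$
By (7), $\chi(A')\hat{\mathbf V}_{n+1}t_l$ lies in the range of $\hat{\mathbf V}_{l+2k-1}$. The subtracted term is therefore in $\mathcal M_{l+2k}$, and Lemma 6.3 gives $\|u_{l+2k}\|\le\frac14\|u_l\|$.

The same lemma gives $\|u_m\|\le2\|u_l\|$ whenever $l\le m$. Hence $\|u_m\|\le C2^{-m/k}\|x\|$ for all $m\le n$.

Finally, $\|g_n\|\le2\|u_n\|$. We also have $\ell_1=0$, and $\|\ell_n\|\le2\|L_n-L_{n-1}\|\le4\|u_{n-1}\|$ for $n\ge2$. Thus $\|a_n\|\le C2^{-n/k}\|x\|$, and Lemma 6.4 with $\zeta^*=0$ gives the result. □

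To obtain explicit rates, number the eigenvalues of $A$ so that $|\lambda_1|\le\dots\le|\lambda_N|$, and put $\kappa_q=|\lambda_N|/|\lambda_{q+1}|$.

**COROLLARY 6.6.** *Assume the hypotheses of Theorem 6.5 for the value of $n$ in question.*

1. *Suppose that $n\ge C\kappa\log\epsilon^{-1}$, or that $A$ is definite and $n\ge C\sqrt\kappa\log\epsilon^{-1}$. Then $(A+\Delta A)x_n=b$ for some $\Delta A$ with $\|\Delta A\|\le C\eta\|A\|$.*
2. *Let $1\le q\le p$, and let the columns of $\Phi$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_q$. Suppose that the $q$th singular value $\vartheta$ of $\Phi^TV_1$ is positive. Then*
$$\|b-Ax_n\|\le\frac C\vartheta\left(e^{-n/(2\kappa_q)}+\eta\kappa\right)\|A\|\|x\|.$$
*If $A$ is definite, the exponential may be replaced by $e^{-n/\sqrt{\kappa_q}}$.*

*Proof.* We use two standard scaled Chebyshev polynomials. Given $0<\lambda_-<\lambda_+$, each has degree at most $k$ and satisfies $\psi(0)=1$.

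* The first is even. It is bounded by 1 on $[-\lambda_+,\lambda_+]$, and by $2e^{-(k-1)\lambda_-/\lambda_+}$ for $\lambda_-\le|\lambda|\le\lambda_+$.
* The second is bounded by 1 on $[0,\lambda_+]$, and by $2e^{-2k\sqrt{\lambda_-/\lambda_+}}$ on $[\lambda_-,\lambda_+]$.

If $A$ is definite then so is $A'$, and we use the second polynomial, reflected if necessary.

1. By (11), part 2 of the theorem applies with $k=O(\kappa)$, or with $k=O(\sqrt\kappa)$ in the definite case. Hence $r=b-Ax_n$ has norm at most $C\eta\|x\|$. For $b\ne0$, (10) then gives $\|x_n\|\ge\frac12\|x\|>0$. Take $\Delta A=rx_n^T/\|x_n\|^2$.

2. The case $n=1$ is immediate from part 1 of the theorem, so let $n\ge2$. Choose $x_0$ in the range of $V_1$ with $\Phi^T(x-x_0)=0$ and $\|x_0\|\le\|x\|/\vartheta$. Let $\hat x_0$ be $x_0$ padded with zeros. Take $k=n-2$, $\lambda_-=\frac23|\lambda_{q+1}|$ and $\lambda_+=\frac43$.

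Then $\|\psi(A')\|\le1$, and $x'-\psi(A')(x'-\hat x_0)$ lies in $K_{n-1}(A',\hat V_1)$. By (11),
$$\operatorname{dist}\big(\hat x,K_{n-1}(A',\hat V_1)\big)\le\|\psi(A')(\hat x-\hat x_0)\|+Cn\epsilon\kappa\|x\|.$$

The vector $\hat x-\hat x_0$ has norm at most $2\|x\|/\vartheta$. It lies in the invariant subspace of $I\otimes A$ belonging to $|\lambda|\ge|\lambda_{q+1}|$. Consider its component in the invariant subspace of $A'$ belonging to $|\lambda|<\lambda_-$. By the $\sin\Theta$ theorem [4], the relative size of this component is at most $\|A'-I\otimes A\|$ divided by the gap $\frac13|\lambda_{q+1}|$, which is $O(n\epsilon\kappa)$. The Chebyshev bound applies to the remaining component. Part 1 of the theorem completes the proof. □

Up to logarithmic factors, the two conditions on $n$ in part 1 are compatible when $\epsilon\kappa^{5/2}$ is small, or $\epsilon\kappa^{7/4}$ in the definite case. We do not claim that these exponents are best possible.

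We close with an example showing that the order $n\delta$ in Theorem 6.1 is best possible under (6). Let $p=1$ and
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad V_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad V_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad V_{j+2}=-V_j .$$
Take $\alpha_j=0$, with $\beta_j=1+j\delta$ for odd $j$ and $\beta_j=j\delta$ for even $j$. Consecutive vectors are orthogonal, and (6) holds with $F_j=-\delta V_{j+1}$.

Any $A'$ for which $\underline T_n$ is an exact Lanczos matrix has $\|A'\|\ge\max_{j\le n}\beta_j\ge1+(n-1)\delta$. Since $\|A\|=1$, it follows that $\|A'-I\otimes A\|\ge(n-1)\delta$, whatever the order of $A'$.
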